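# Distilled Replay: Near-Offline Error Rates for Cold Start Streaming Learning with Few Buffer Accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming learner should stay as accurate as offline retraining while revisiting few stored examples per arrival. For a class of dimension $d$, offline training on $t$ examples has excess error $O(\sqrt{d/t})$. Periodic retraining with a constant replay budget gives only $O((d/t)^{1/3})$.

We nearly close this gap for every class on a finite input space with a fixed number of labels, including deep ReLU networks. Examples are independent, but their distributions may change arbitrarily. For every fixed $\eta>0$, our learner starts cold, has excess error $O(\sqrt{d/t})$ at each time $t$, and makes $\tilde O((t/d)^\eta)$ amortized buffer accesses per example. It replays synthetic examples, and its randomized predictions read, on average, the equivalent of $\tilde O(\sqrt{t/d})$ models.

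A polynomial prediction cost is necessary if the pattern of accesses is independent of the data. With $B$ accesses per example and $k$ models read per prediction, the offline rate requires $Bk^2=\tilde\Omega(\sqrt{t/d})$ for some class. For noise-free binary streams, a second learner avoids forgetting entirely, with high probability, using $\tilde O(d)$ amortized accesses. All bounds count buffer accesses. We do not claim computational efficiency.

## 1 Introduction

**Background.** In streaming learning, examples arrive one at a time, their order is outside the learner's control, and the model may be tested at any moment (Hayes et al., 2018). Success is measured against a model retrained offline on everything seen so far.

Wolfe & Kyrillidis (2022) showed empirically that simple replay comes close to this target. Their method, Cold Start Streaming Learning (CSSL), trains a whole network from random weights and mixes each arrival with $B$ stored examples. They argue that storage is often cheap, and their accuracy improves as the buffer grows. The scarce resource is then the amount of replay per example. Their guarantee does not determine how much is needed: it uses an online-to-batch conversion that requires i.i.d. arrivals, and it does not improve with $B$. *How much replay does it take to match offline training at all times, in any order?*

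Periodic retraining gives a first answer. Every $\epsilon t$ steps, retrain on $B\epsilon t$ random stored examples. Staleness costs $\epsilon$, and subsampling costs $\sqrt{d/(B\epsilon t)}$. The best choice of $\epsilon$ gives excess error

$$O\Big(\sqrt{d/t}+\big(d/(Bt)\big)^{1/3}\Big).\tag{1}$$

Matching the offline rate in this way takes $B\approx\sqrt{t/d}$. We know of no better earlier guarantee for general classes and arbitrary labels.

**This Work.** We reduce the replay from $\sqrt{t/d}$ to an arbitrarily small power of $t/d$. The method rests on a dichotomy. Either the past can be replaced by a small, almost noise-free synthetic dataset, or some ensemble beats every single model by enough to pay for a coarser replacement. Our contributions are as follows:

- We introduce Distilled Replay. For a fixed number of labels and any fixed $\eta>0$, it attains the offline rate with $\tilde O((t/d)^\eta)$ amortized accesses, given unrestricted computation (Theorem 1).
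- We prove that (1) is optimal up to logarithms for learners that predict with one model and access the buffer in a data-independent pattern. For such access patterns, a polynomial gain in replay requires a polynomially larger predictor (Theorem 2).
- For noise-free binary streams, we maintain a model of size $\tilde O(d)$ that, with high probability, always classifies every past example correctly. It uses $\tilde O(d)$ amortized accesses (Theorem 3).

## 2 Related Work

**Streaming and Continual Learning.** Chen et al. (2022) prove strong lower bounds on the memory of continual learners. We leave storage unlimited and charge for access to it. Prabhu et al. (2023) study a similar regime experimentally.

**Dynamic Optimization and Drift.** Solutions for every prefix of a stream can be maintained efficiently for least squares (Jiang et al., 2023) and strongly convex finite sums (Mavrothalassitis et al., 2024). These results depend on convexity. For general classes, (1) is the classical rate of agnostic learning under drift (Barve & Long, 1997; Long, 1999), since the average of the past moves by $O(1/t)$ per step.

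**Distillation and Ensembles.** Replacing data by a few synthetic examples is known as dataset distillation (Wang et al., 2018). Our linear program is related to LPBoost (Demiriz et al., 2002), and we use its dual in the manner of the dense model theorem (Reingold et al., 2008). Bousquet & Zhivotovskiy (2021) also turn disagreement among good hypotheses into a gain, by abstaining. Our prediction rule is a Bernoulli factory (Keane & O'Brien, 1994) built by randomized telescoping (Rhee & Glynn, 2015).

**Abstention.** The voting rule in Theorem 3 adapts the shattering-based rule of Goel et al. (2023), which builds on Hanneke (2012). We combine it with the logarithmic method of Bentley & Saxe (1980).

## 3 Methodology

### 3.1 Preliminaries

**Problem Setting.** Inputs lie in a finite set $X$, labels lie in $[K]$ with $K\ge2$, and $H\subseteq[K]^X$ is a class of models. Its *dimension* is the VC dimension of the sets $\{(x,y):h(x)=y\}$. For $K=2$ this is the usual VC dimension, which is $\tilde O(\text{parameters}\times\text{depth})$ for ReLU networks (Bartlett et al., 2019). The example at time $s$ is drawn from an unknown distribution $\mathcal D_s$.

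**Streaming Learning Definition.** A learner has an unlimited *buffer* of slots. A slot is large enough to hold a labeled example, a blank, or a time counter. The learner may also have a *working memory* of fixed size, which it accesses for free. During an update it knows the time, sees the new example, accesses slots, and computes without restriction. Only the buffer and working memory persist. We measure two costs:

1. The *replay cost* $B$ is the expected number of reads and writes in the first $t$ updates, divided by $t$.
2. The *prediction cost* $M$ is the size of the working memory, in slots, plus the expected number of slots read to classify one input.

By Sauer's lemma $|H|\le(K|X|+1)^d$, so one model fits in $d$ slots. A learner is *oblivious* if the addresses it accesses, in updates and predictions, depend only on the time and its random coins. CSSL with an unbounded buffer is oblivious.

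**Evaluation Metric.** A classifier $g$ is tested on fresh data from the whole past:

$$\operatorname{err}_t(g)=\frac1t\sum_{s\le t}\Pr_{(x,y)\sim\mathcal D_s}[g(x)\ne y].$$

The probability includes any coins used in prediction. The *excess error* is $\operatorname{err}_t(g)-\min_{h\in H}\operatorname{err}_t(h)$.

### 3.2 Distilled Replay

**Replay Buffer.** We represent a dataset by a nonnegative measure $\mu$ on $X\times[K]$, where $\mu(x,y)$ is the penalty for predicting $y$ at $x$. A real example $(x,y)$ puts a unit penalty on each $(x,y')$ with $y'\ne y$. Identifying $h$ with the indicator of $h(x)=y$, its loss is $\mu(h)=\sum_{x,y}\mu(x,y)h(x,y)$.

The buffer holds every real example, together with *summaries*: lists of equally weighted synthetic pairs $(x,y)$. For $K=2$, a summary is an ordinary labeled dataset.

**Ensembles.** An *ensemble* is a vector $c\in\mathbb R^H$ such that

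$$\sum_h c_h=1,\qquad c(x,y):=\sum_h c_h\,h(x,y)\ge0\quad\text{for all }(x,y).$$

Coefficients may be negative. Still, $c(x,\cdot)$ is a probability distribution, so $c$ is a randomized classifier with loss $\mu(c)=\sum_h c_h\mu(h)$.

**Data Compression.** Suppose $\mu$ describes the past, and we must serve the next $m$ steps. Let $h^\star$ minimize $\mu$ over $H$, and define

$$\Delta(c)=\mu(c)-\mu(h^\star),\qquad \omega(h)=1+\frac{\Delta(h)}m,\qquad \|c\|_{\mu,m}=\sum_h|c_h|\,\omega(h).$$

We call $\Delta(h)$ the *gap* of $h$. A model with gap above $m$ cannot become optimal within $m$ steps, and the weight $\omega$ lets us remember its loss less precisely. Compression is governed by the linear program

$$\phi(\lambda)=\min_{c\text{ an ensemble}}\ \Delta(c)+\lambda\|c\|_{\mu,m}.\tag{2}$$

If $\phi(\lambda)\ge-8m$, a small summary reproduces every loss to within $2\lambda\omega(h)$, up to a common shift. Otherwise there is a *surplus ensemble*, which beats $h^\star$ by $8m$ and has small norm. Lemma 1 makes both statements precise.

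**Model Updates.** Fix an integer $L\ge1$. Time is divided into epochs $[n,2n)$, with $n$ a power of two. Within an epoch, let $\sigma$ be the least power of two that is at least $\sqrt{dn}$, and set

$$W_j=128^j,\qquad m_0=W_L\sigma,\qquad m_j=b^jm_0.$$

Here $b$ is the least power of two with $m_L\ge n$. If $n\le m_0$, the learner predicts a constant. Otherwise it calls `Consolidate`$(L,\mu)$, where $\mu$ consists of the first $n$ examples. All choices are made by fixed deterministic rules, and calls stop when the epoch ends.

> **Algorithm 1: `Consolidate`$(j,\mu)$**, which serves the next $m=m_j$ steps
>
> 1. Find $h^\star$. If $j=0$, serve $h^\star$ throughout and return.
> 2. Set $\lambda_{\max}=m/(16W_{j-1})$. Let $\lambda$ be the least power of two in $[\sigma,\lambda_{\max}]$ with $\phi(\lambda)\ge-8m$, or $\lambda_{\max}$ if there is none.
> 3. If $\lambda=\sigma$, set $p=0$ and $a=h^\star$. Otherwise set $p=\lambda/\lambda_{\max}$, and let $a$ be the surplus ensemble given by Lemma 1(i) at $\lambda/2$.
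> 4. If $\lambda<\lambda_{\max}$, write the summary $\nu$ given by Lemma 1(ii). Otherwise write a blank summary $\nu=0$.
> 5. Split the $m$ steps into $b$ equal windows. At the start of each, call `Consolidate`$(j-1,\nu+Q)$, where $Q$ holds the examples received since the present call began.
> 6. Whenever the child call serves $c'$, serve $(1-p)c'+p\big(\tfrac14a+\tfrac34h^\star\big)$.

The served ensemble is never written out. Predictions are sampled from it as described in Appendix B.1.

## 4 Why is this useful?

**Noise Is What Makes Replay Expensive.** Two models can have nearly equal loss while disagreeing on half of the data. Telling them apart by random replay requires a sample almost as large as the dataset. On almost noise-free data, good models rarely disagree, so a much smaller sample suffices. Distillation removes the noise before subsampling.

**Failure to Distill Is Profitable.** If the noise cannot be removed, duality exhibits a predictor that is better than every model in $H$. Using it on a small fraction $p$ of predictions repays the accuracy lost to a coarser summary.

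Table 1 compares the resulting costs.

| Method | Replay cost | Models read per prediction | Excess error |
|---|---|---|---|
| Periodic retraining | $O(1)$ | $1$ | $O((d/t)^{1/3})$ |
| Periodic retraining | $O(\sqrt{t/d})$ | $1$ | $O(\sqrt{d/t})$ |
| Distilled Replay | $\tilde O((t/d)^\eta)$ | $\tilde O(\sqrt{t/d})$ on average | $O(\sqrt{d/t})$ |

*Table 1: Guarantees for fixed $K$ and $\eta>0$. One model counts as $d$ slots.*

## 5 Theoretical Results

Proofs are deferred to Appendix B. Logarithms are base two unless written $\ln$, and $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** The class $H$ has dimension at most $d$, where $d\ge1$, and contains the $K$ constant classifiers. The examples are independent, with arbitrary distributions $\mathcal D_1,\mathcal D_2,\dots$

Adding the constant classifiers to a class raises its dimension by at most two.

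### 5.1 Convergence Guarantees

**Theorem 1.** *Let Assumption 1 hold, and let $L\ge1$. Distilled Replay is oblivious and uses no working memory. For every $t\ge d$:*

1. *Its replay cost is at most $C^LK\,(t/d)^{1/(2L)}\log(Kt)$.*
2. *Its prediction cost is at most $C^LK^{3/2}\sqrt{dt}\,\log(Kt)$.*
3. *For every $\delta\in(0,1)$, with probability at least $1-\delta-t^{-2}$, its classifier $g_t$ satisfies*

$$\operatorname{err}_t(g_t)\le\min_{h\in H}\operatorname{err}_t(h)+C^L\sqrt{\frac{d+\log(1/\delta)}t}.$$

**Discussion.** For fixed $L$, the error is within a constant factor of the offline guarantee. For binary labels that guarantee is minimax optimal, even on i.i.d. data (Anthony & Bartlett, 1999). Choosing $L\approx\sqrt{\log(n/d)}$ in each epoch makes both $C^L$ and $(t/d)^{1/(2L)}$ at most $2^{O(\sqrt{\log(t/d)})}$. The learner needs no pre-training, task boundaries, convexity, or assumption on the noise.

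**Sketch.**

- The dual of (2) is a dataset on which all good models have loss $O(m)$. It can therefore be subsampled to $\tilde O(m)$ points.
- A summary of that size can be reread $b$ times in $m$ steps at amortized cost $\tilde O(b)$.
- Each level multiplies the norm of the served ensemble by at most a constant. This norm controls both the effect of compression and the generalization error.

### 5.2 The Need for Ensembles

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large, $d\ge2\log n$, and $B,k\ge1$ with*

$$Bk^2\le\sqrt{n/d}\,\big/\log^8n.$$

*There is a binary class of dimension at most $d$, with slots of $\lceil6\log n\rceil$ bits, for which the following holds. Every oblivious learner with replay cost at most $B$ over $n$ steps, and prediction cost at most $kd$, has expected excess error at least*

$$c\left(\frac{d}{Bk^2\,n\log^7n}\right)^{1/3}$$

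*at some time $t\in[n/2,n]$, on some stream satisfying Assumption 1.*

**Discussion.** For $k=\tilde O(1)$ this matches (1), whatever the learner stores in its buffer and however it trains. The bound applies to CSSL with an unbounded buffer, under any augmentation policy, when the network and optimizer state fit in $kd$ slots.

With subpolynomial replay, the number of models per prediction needed for a near-offline rate thus lies between roughly $(t/d)^{1/4}$ and $(t/d)^{1/2}$. We have not closed this gap. Theorem 2 does not cover data-dependent retrieval.

### 5.3 Noise-Free Streams

**Theorem 3.** *Let Assumption 1 hold with $K=2$, and let the stream length $n\ge2$ be known. Suppose that one model in $H$ has zero error under every $\mathcal D_s$. There is a learner with an append-only buffer whose replay and prediction costs are both $O(d\log^2n)$. With probability at least $1-1/n$, for all $t\le n$, its classifier is correct on each of the first $t$ examples and*

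$$\operatorname{err}_t(g_t)=O\!\left(\frac{d\log^3n}{t}\right).$$

**Discussion.** This is the offline rate for noise-free data, up to logarithms. The costs do not depend on the online mistake bound of $H$, which can be arbitrarily larger than $d$. This learner is not oblivious, because its mistakes determine when it rereads the buffer.

## 6 Conclusion

Measured in buffer accesses, staying near offline accuracy throughout an arbitrarily changing stream costs little more than reading the stream once. Synthetic replay and signed ensembles achieve this, while oblivious replay into a single model cannot in general. Our replay bounds are amortized, so individual updates may be long, and program (2) can be exponentially large. Efficient versions for particular architectures remain open.

## A Technical Results

We use two standard facts about a family of sets of VC dimension at most $d$.

**Fact 1** (Li et al., 2001; Har-Peled & Sharir, 2011). Let $P$ be a distribution, $\rho,\theta\in(0,1/2]$, and $N\ge Cd\log(1/\rho)/(\theta^2\rho)$. Some multiset of $N$ points has an empirical distribution $\hat P$ with $|\hat P(S)-P(S)|\le\theta\max\{P(S),\rho\}$ for every set $S$ in the family.

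**Fact 2** (the VC inequality; see Anthony & Bartlett, 1999). For $t$ independent points, with probability at least $1-\delta$, every set's empirical frequency is within $C\sqrt{(d+\log(1/\delta))/t}$ of its expectation. The usual proof, by symmetrization, chaining and bounded differences, does not require identical distributions.

**Lemma 1 (Distillation).** *Let $\mu$ be a nonnegative measure whose gaps are at most $G$, and let $0<\sigma\le\lambda\le m\le G$.*

*(i) If $\phi(\lambda)<-8m$, there is an ensemble $a$ with $\Delta(a)=-8m$ and $\|a\|_{\mu,m}\le1+8m/\lambda$.*

*(ii) If $\phi(\lambda)\ge-8m$, there are a summary $\nu$ and a real number $z$ such that*

$$|\Delta(h)-\nu(h)-z|\le2\lambda\,\omega(h)\qquad\text{for all }h\in H.\tag{3}$$

*The summary has $N=\lceil CdKGm\,\sigma^{-2}\log(2KG/m)\rceil$ entries. Each is a blank or a pair of weight $18KG/N$.*

In Algorithm 1, a call of height $j$ applies this lemma with $G=G_j:=4^{L-j}m_L$.

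**Lemma 2 (Recursion).** *Consider `Consolidate`$(j,\mu)$, where the gaps of $\mu$ are at most $G_j$. At any step, let $c$ be the ensemble it serves and $Q$ the examples received since the call began. Then*

$$\|c\|_{\mu,m_j}\le W_j,\qquad(\mu+Q)(c)\le\min_{h\in H}(\mu+Q)(h)+m_0+\sigma W_j.$$

**Lemma 3 (Prediction).** *Let $a$ be an ensemble with $\sum_h|a_h|\le A$, and let $h^\star\in H$. For an integer $P\ge1$ and $\tau\in(0,1)$, put $\ell=\ln(2KP/\tau)$. There are a random list of $P$ signed models or blanks, and a prediction rule, with these properties.*

*(i) The rule first draws a demand $D$, whose law depends only on $A,K,\ell$ and satisfies $\Pr[D>u]\le3KA\sqrt{\ell/u}$ for all $u>0$. If $D\le P$, it uses only $h^\star$ and the first $D$ list entries. Otherwise it uses $h^\star$, the whole list, and $a$.*

*(ii) For each $x$, with probability at least $1-\tau$ over the list, the prediction has distribution exactly $\frac14a(x,\cdot)+\frac34h^\star(x,\cdot)$.*

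## B Proofs

### B.1 Proof of Theorem 1

Consider the epoch $[n,2n)$ containing $t$. If $n\le m_0$, then $1\le m_0/n\le C^L\sqrt{d/t}$, so the error bound is trivial. Such an epoch costs one write per example. Assume from now on that $n>m_0$. Then

$$b\le2(n/d)^{1/(2L)},\qquad n\le m_L\le2^Ln,\qquad G_j\le8^Ln,\qquad 128^L<n.$$

**Replay cost.** By Lemma 1, a summary at height $j$ has a length $N_j\le C^LKm_j\log(Kn)$ that is fixed in advance. The input of a call at height $j$ occupies at most $P_j$ slots, where $P_L=n$ and $P_j=N_{j+1}+m_{j+1}$ for $j<L$.

Each call reads its input and writes its $h^\star$. If $j\ge1$, it also writes $\lambda$, its summary, and a list from Lemma 3. For that list we take

$$A=17m_j/\lambda,\qquad P=\lceil P_j/d\rceil,\qquad\tau=(2n)^{-4}.$$

This value of $A$ is valid because $\sum_h|a_h|\le\|a\|_{\mu,m_j}\le1+16m_j/\lambda$. The list occupies $O(P_j)$ slots. All writes go to fresh slots on a fixed schedule.

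A call therefore makes at most $C^LKbm_j\log(Kn)$ accesses. There are at most $m_L/m_j$ calls of height $j$. Summing over heights, and then over epochs, proves part 1.

**Prediction cost.** At time $t$, one call of each height is active. Use the subscript $j$ for its quantities. The ensemble $c_t$ served by the top call is a mixture of $h_0^\star$ and the ensembles $\frac14a_j+\frac34h_j^\star$. The $j$th of these has weight $p_j\prod_{i>j}(1-p_i)\le p_j$.

To predict, read all the $\lambda_j$ and $h_j^\star$, which takes $O(Ld)$ slots. Choose a component of the mixture and apply Lemma 3. For the component $h^\star_0$, set $D=0$. If the rule asks for $a_j$ itself, recompute it from the stored input of that call.

We have $p_jA_j\le272W_{j-1}$, and each $\ell$ is $O(\log(Kn))$. The overall demand thus satisfies

$$\Pr[D>u]\le\gamma/\sqrt u,\qquad\gamma=C^LK\sqrt{\log(Kn)}.$$

To make the reads oblivious, first draw $J$ with $\Pr[J>u]=\min\{1,\gamma/\sqrt u\}$. Read up to $J$ entries from each list. Whenever $J$ exceeds a list's length, also read the input of that call. Since $J$ stochastically dominates $D$, the component and its demand can then be drawn from their correct joint law with $D\le J$.

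The expected number of slots read at height $j$ is

$$O\left(d\int_0^{\lceil P_j/d\rceil}\frac{\gamma\,du}{\sqrt u}+P_j\,\gamma\sqrt{d/P_j}\right)=O\big(\gamma\sqrt{dP_j}\big).$$

Since $P_j\le C^LKn\log(Kn)$, part 2 follows.

**Error.** The top call has gaps at most $n\le G_L$. Write $\widehat{\operatorname{err}}_t$ for the error on the first $t$ examples. Lemma 2 gives

$$\sum_h|c_{t,h}|\le W_L,\qquad\widehat{\operatorname{err}}_t(c_t)\le\min_h\widehat{\operatorname{err}}_t(h)+2W_L\sigma/t.$$

Let $e=\max_h|\operatorname{err}_t(h)-\widehat{\operatorname{err}}_t(h)|$. Both errors are linear in the coefficients of an ensemble, so

$$\operatorname{err}_t(c_t)\le\min_h\operatorname{err}_t(h)+2W_L\sigma/t+(W_L+1)e.$$

Fact 2 bounds $e$ with probability at least $1-\delta$.

Finally, condition on the stream. For each $x$, the prediction has law $c_t(x,\cdot)$ except with probability $L\tau\le t^{-3}$ over the lists. By Markov's inequality, with probability at least $1-t^{-2}$, the exceptional inputs have test probability at most $1/t$. In that case $\operatorname{err}_t(g_t)\le\operatorname{err}_t(c_t)+1/t$, which proves part 3. ∎

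### B.2 Proof of Lemma 1

Program (2) is feasible at $c=h^\star$. It is bounded below because $\mu(c)\ge0$ for every ensemble.

**(i)** Let $c$ attain the minimum. Then $-\Delta(c)>8m+\lambda\|c\|_{\mu,m}$. Put $\theta=8m/|\Delta(c)|\in(0,1)$ and $a=\theta c+(1-\theta)h^\star$. This is an ensemble with $\Delta(a)=-8m$, and

$$\|a\|_{\mu,m}\le\theta\|c\|_{\mu,m}+1\le8m/\lambda+1.$$

**(ii)** Introduce multipliers $\nu_0(x,y)\ge0$ for the constraints $c(x,y)\ge0$, and $z\in\mathbb R$ for $\sum_hc_h=1$. The Lagrangian is

$$z+\sum_h\Big[c_h\big(\Delta(h)-\nu_0(h)-z\big)+\lambda\omega(h)|c_h|\Big].$$

Its infimum over $c\in\mathbb R^H$ equals $z$ if

$$|\Delta(h)-\nu_0(h)-z|\le\lambda\omega(h)\quad\text{for all }h,\tag{4}$$

and equals $-\infty$ otherwise. By strong duality, some $\nu_0\ge0$ satisfies (4) with $z=\phi(\lambda)\ge-8m$. Hence

$$\nu_0(h)\le\Delta(h)+8m+\lambda\omega(h)\le9m\,\omega(h).\tag{5}$$

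Summing (5) over the $K$ constant classifiers shows that $\nu_0$ has total mass at most $9K(m+G)\le V:=18KG$. Pad its mass to exactly $V$ with a blank point that penalizes no classifier.

Apply Fact 1 to $\nu_0/V$ with $\rho=9m/V$ and $\theta=\sigma/(9m)$, and give each resulting point weight $V/N$. This produces a summary $\nu$ of the stated length with

$$|\nu(h)-\nu_0(h)|\le\frac{\sigma}{9m}\max\{\nu_0(h),9m\}\le\sigma\omega(h).$$

Together with (4) and $\sigma\le\lambda$, this gives (3). ∎

### B.3 Proof of Lemma 2

We use induction on $j$. Write $m=m_j$, and note that $0\le Q(c)\le m$ for every ensemble $c$.

**Base Case.** The model $h^\star$ has norm one. Its loss under $\mu+Q$ exceeds the minimum by at most $m_0$.

**Inductive Case.** Write $W=W_{j-1}$ and $R=m_0+\sigma W$. Since $m\ge W_L\sigma$, we have $\lambda_{\max}\ge8\sigma$. Thus $\lambda>\sigma$ implies $\phi(\lambda/2)<-8m$, and $\lambda<\lambda_{\max}$ implies $\phi(\lambda)\ge-8m$. Both uses of Lemma 1 are therefore valid.

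Let $\bar h$ minimize $\mu+Q$ over $H$, and define the regret $\operatorname{Reg}(c)=(\mu+Q)(c)-(\mu+Q)(\bar h)$. Comparing $\bar h$ with $h^\star$ gives $\Delta(\bar h)\le m$, so $\omega(\bar h)\le2$.

*The surplus term.* Suppose $p>0$, and let $a'=\frac14a+\frac34h^\star$. Then $\Delta(a')=-2m$ and $\|a'\|_{\mu,m}\le1+4m/\lambda$. Since $pm=16\lambda W$,

$$p\operatorname{Reg}(a')\le-pm=-16\lambda W,\qquad p\|a'\|_{\mu,m}\le65W.\tag{6}$$

If $p=1$, this proves the lemma.

*The child's term.* Suppose $p<1$, so that (3) holds. The active child has input $\mu'=\nu+Q_0$, where $Q_0$ is an initial part of $Q$. Denote its gaps by $\Delta'$. By (3) and $\lambda\le m/16$,

$$\Delta'(h)\le G_j+4\lambda(1+G_j/m)+m\le4G_j=G_{j-1}.$$

The induction hypothesis therefore applies to the child. In the other direction,

$$\Delta'(h)\ge\mu'(h)-\mu'(h^\star)\ge\Delta(h)-2\lambda\omega(h)-2\lambda-m\ge\tfrac12\Delta(h)-2m.$$

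It follows that $\omega(h)\le5(1+\Delta'(h)/m_{j-1})$. The child's ensemble $c'$ thus satisfies

$$\|c'\|_{\mu,m}\le5W.\tag{7}$$

By induction, $(\nu+Q)(c')\le(\nu+Q)(\bar h)+R$. We now use (3) to replace $\nu$ by $\mu$. The common shift cancels because the coefficients of $c'$ sum to one, and so

$$\operatorname{Reg}(c')\le R+2\lambda\big(\|c'\|_{\mu,m}+\omega(\bar h)\big)\le R+14\lambda W.\tag{8}$$

*Combining the terms.* By (6) and (7), the served ensemble has norm at most $70W\le W_j$. If $p>0$, then (6) and (8) bound its regret by $R+14\lambda W-16\lambda W\le R$. If $p=0$, then $\lambda=\sigma$, and its regret is at most $m_0+15\sigma W\le m_0+\sigma W_j$. ∎

### B.4 Proof of Lemma 3

Draw the list entries independently. An entry equals $\operatorname{sign}(a_h)\,h$ with probability $|a_h|/A$, and is blank (zero) with the remaining probability.

Fix $x$ and write $f(y)=a(x,y)$. For $i\ge0$, set

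$$\theta_i=\frac{2^{-i}}{2K},\qquad k_i=\lceil8K^2A^24^i\ell\rceil.$$

When $k_i\le P$, let $Z_i(y)$ be $A$ times the average of the first $k_i$ entries at $(x,y)$. Its mean is $f(y)$. By Hoeffding's inequality and a union bound, with probability at least $1-\tau$ we have $|Z_i(y)-f(y)|\le\theta_i$ for all such $i$ and all $y$. Call this the good event.

Define $u_{-1}=0$ and

$$u_i(y)=\begin{cases}\max\{u_{i-1}(y),\,Z_i(y)-\theta_i\}&\text{if }k_i\le P,\\ f(y)&\text{if }k_i>P.\end{cases}$$

On the good event, $u_i$ increases to $f$, and $f-2\theta_i\le u_i\le f$. Consequently,

$$\sum_y\big(u_i(y)-u_{i-1}(y)\big)\le2^{1-i}\qquad\text{for all }i\ge0.$$

The rule draws $i\ge0$ with probability $2^{-i-1}$ and sets $D=k_i$. It outputs each $y$ with probability $2^{i-1}(u_i(y)-u_{i-1}(y))$, and outputs $h^\star(x)$ with the remaining probability. If these numbers are not valid probabilities, which happens only outside the good event, it outputs $h^\star(x)$.

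On the good event, the probabilities of the first kind telescope to $f(y)/4$. The remaining probability is $3/4$, which proves (ii). For (i), combine $k_i\le9K^2A^24^i\ell$ with $\Pr[2^i>v]\le1/v$. ∎

### B.5 Proof of Theorem 2

The past hides many weak signals beneath a bias toward the label $+1$. A short burst of new examples then cancels the bias on a small region. Doing well on that region requires knowing particular signals, and the learner cannot anticipate which ones.

**Parameters.** Let $\Lambda=\log n$, $w=\lceil6\Lambda\rceil$, and $r=\lfloor d/\log(2n)\rfloor$. Put $\kappa=kdw/r=\Theta(k\Lambda^2)$. Let $p$ be the largest integer power of two that is at most $1/(200\kappa)$. For a small absolute constant $c_0$, set

$$\epsilon=c_0\Big(\frac d{Bk^2n\Lambda^7}\Big)^{1/3},\qquad\alpha=\frac\epsilon{\sqrt p},\qquad m=\lceil10\kappa\epsilon n\rceil.$$

Let $q$ be the largest power of two that is at most $1/(100\alpha^2\Lambda)$.

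For large $n$, the hypothesis on $Bk^2$ gives $\epsilon\ge n^{-1/2}$ and $\epsilon\kappa^2=o(1)$. Hence $m=o(n)$, $q\le n/2$, and $q/\kappa\to\infty$. Also $q/(Bmw/r)=\Theta(c_0^{-3})$. For small enough $c_0$, therefore,

$$q\ge2/p,\qquad q\ge200\,(\kappa+8Bmw/r).\tag{9}$$

There are at least $n/(8m)$ disjoint windows of length $m$ in $[n/2,n]$. Because the learner is oblivious, we can fix one, $(t_0,t]$, in which it makes at most $8Bm$ accesses in expectation on every stream. Put $\beta=m/(pt_0)$. Then $10\kappa\epsilon/p\le\beta=O(\epsilon\kappa^2)$, so $\beta\le1/2$.

**The class.** Labels are $\pm1$. An input is a pair $(a,x)$, where $a\in[r]$ and $x$ is a polynomial of degree at most two over $\mathbb F_q$. Examples fit in $w$ bits. For uniform $x$, the values $x(i)$, $i\in\mathbb F_q$, are uniform and three-wise independent.

Identify field elements with bit strings. Let $S_i$ be the set of $x$ for which $x(i)$ begins with $\log(1/p)$ zeros, and let $\chi_i(x)\in\{\pm1\}$ encode the next bit. Define $\varphi_i=\chi_i\mathbf 1_{S_i}/\sqrt p$. Three-wise independence gives two facts:

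- The functions $\varphi_i$ are orthonormal.
- For each $i$, the functions $\varphi_{i'}\mathbf 1_{S_i}/\sqrt p$ with $i'\ne i$ are orthonormal.

A model chooses an index $i$ and a sign $s$ for each $a$. It predicts $s\chi_i$ on $S_i$ and $+1$ elsewhere. Including the two constants, there are at most $(2n)^r$ models, so the dimension is at most $d$.

**The stream.** Draw independent uniform signs $\xi_{a,i}$ and independent uniform indices $i_a\in\mathbb F_q$. Define

$$Z(a,x)=\alpha\sum_i\xi_{a,i}\varphi_i(x),\qquad S=\{(a,x):x\in S_{i_a}\}.$$

The first $t_0$ inputs are uniform, and their labels have conditional mean $\beta+Z$, clipped to $[-1,1]$. All later inputs are uniform on $S$ and have label $-1$.

Clipping changes $\beta+Z$ by $o(\epsilon)$ in expected $L^1$ norm. Indeed, a nonconstant polynomial takes each value at most twice, so $\sum_i\varphi_i(x)^2\le2q$. For such $x$, the variable $Z$ is sub-Gaussian with variance proxy $1/(50\Lambda)$, and $\mathbb E(|Z|-\frac12)_+\le n^{-6}$. Constant polynomials contribute at most $pq^{-2}\alpha\sqrt{q/p}=\epsilon q^{-3/2}$.

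Let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform input distribution. The $m$ negative examples cancel the bias on $S$ exactly. Thus, with $\psi=\beta\mathbf 1_{S^c}+Z$, any classifiers $g$ and $h$ satisfy

$$\mathbb E[\operatorname{err}_t(g)-\operatorname{err}_t(h)]\ge\frac{t_0}{2t}\,\mathbb E\langle\psi,h-g\rangle-o(\epsilon).\tag{10}$$

Take $h$ to have indices $i_a$ and signs $\xi_{a,i_a}$. By orthonormality, $\langle\psi,h\rangle=\langle\psi,\mathbf 1_{S^c}\rangle+\epsilon$.

**The learner.** Fix all its coins, including those used in prediction. Its classifier $g$ is then determined by $j$ bits: the working memory and the slots read in prediction. The number $j$ depends only on the coins, and $\mathbb Ej\le\kappa r$.

Let $v$ be the indicator that $g=-1$ outside $S$. Write $Z=Z_0+Z_1$, where $Z_0(a,x)=\alpha\xi_{a,i_a}\varphi_{i_a}(x)$. Then

$$\langle\psi,g\rangle-\langle\psi,\mathbf 1_{S^c}\rangle=\underbrace{-2\langle Z,v\rangle-2\beta\langle1,v\rangle}_{T_1}+\underbrace{\langle Z_1,g\mathbf 1_S\rangle}_{T_2}+\underbrace{\langle Z_0,g\mathbf 1_S\rangle}_{T_3}.$$

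For any fixed set of at most $2^j$ vectors $u$ and any $\theta>0$, the exponential moment bound for random signs gives

$$\mathbb E\max_u\big(\xi\cdot u-\tfrac\theta2\|u\|_2^2\big)\le j/\theta.\tag{11}$$

We apply (11) conditionally on the coins and the indices.

*The term $T_1$.* By Bessel's inequality, $-2\langle Z,v\rangle=\xi\cdot u$ for a vector $u$ with $\|u\|_2^2\le4\alpha^2\langle1,v\rangle/r$. Taking $\theta=\beta r/\alpha^2$ gives $\mathbb ET_1\le\alpha^2\kappa/\beta\le\epsilon/10$.

*The term $T_2$.* By the second orthonormality fact, $T_2=\xi\cdot u$ with $\|u\|_2^2\le\alpha^2p^2/r$. Optimizing $\theta$ and averaging over the coins gives $\mathbb ET_2\le\alpha p\sqrt{2\kappa}\le\epsilon/10$.

*The term $T_3$.* Let $U$ consist of the working memory at time $t_0$, together with the time-$t_0$ contents of all slots read during the window or the prediction. Its expected length is at most $\kappa r+8Bmw$ bits.

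By obliviousness, $(\xi,U)$ is independent of the indices and the window's examples. The classifier $g$ is determined by $U$ and those examples. Since $\mathbb E_x|\varphi_i(x)|=\sqrt p$, for fixed coins we obtain

$$\mathbb ET_3\le\frac\epsilon{rq}\sum_{a,i}\mathbb E\big|\mathbb E[\xi_{a,i}\mid U]\big|\le\epsilon\sqrt{\frac{2|U|}{rq}}.$$

The last step uses Pinsker's inequality and $\sum_{a,i}I(\xi_{a,i};U)\le|U|$. Averaging over the coins and using (9) gives $\mathbb ET_3\le\epsilon/10$.

Altogether, $\mathbb E\langle\psi,h-g\rangle\ge0.7\epsilon$. By (10), the expected excess error is at least $\epsilon/5$ for large $n$. Some fixed choice of signs and indices attains this bound, and for that choice the examples are independent. ∎

### B.6 Proof of Theorem 3

We may assume $d\le n$, since otherwise the learner can keep every example in working memory.

**Blocks.** At time $t$, split the past into consecutive blocks according to the binary expansion of $t$, with the oldest block largest. Each block is longer than all later blocks combined.

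A block keeps a list of examples, initially empty. Let $F\subseteq H$ be the set of models consistent with the list, and let $F_{x,y}=\{h\in F:h(x)=y\}$. Write $\operatorname{Sh}(F)$ for the family of subsets of the block's inputs that $F$ shatters. The empty set counts as shattered exactly when the class is nonempty. Since the stream is noise-free,

$$1\le|\operatorname{Sh}(F)|\le(n+1)^d.$$

The block also keeps $\lceil C\log n\rceil$ independent uniform samples from $\operatorname{Sh}(F)$. Let $\hat\rho(x,y)$ be the fraction of these that $F_{x,y}$ shatters. It estimates

$$\rho(x,y)=|\operatorname{Sh}(F_{x,y})|/|\operatorname{Sh}(F)|.$$

On input $x$, the block abstains if both estimates exceed $0.6$. Otherwise it votes for a label with the larger estimate. The learner follows the oldest block that votes, and predicts a fixed label if none does.

**Repairs.** A block is repaired when it is created, and whenever it votes wrongly on a new example. A repair reads the block and all later examples. While one of them receives a wrong vote, the repair adds that example to the list and redraws the samples. We allow at most $2d\log(n+1)$ additions per block, after which it is no longer repaired.

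Condition on the stream. There are polynomially many draws in total. By Hoeffding's inequality, with probability at least $1-1/(2n)$, every estimate at every stream input is accurate to within $0.1$. Assume this event.

*A block never abstains on its own inputs.* Let $x$ be one of them. A set shattered by $F_{x,1}$ or $F_{x,2}$ is shattered by $F$ and omits $x$. If both shatter a set $S$, then $F$ also shatters $S\cup\{x\}$. Hence $\rho(x,1)+\rho(x,2)\le1$, and one estimate is at most $0.6$.

*The limit on additions is never reached.* A wrong vote on $(x,y)$ implies $\hat\rho(x,y)\le0.6$, so $\rho(x,y)\le0.7$. Each addition therefore multiplies $|\operatorname{Sh}(F)|$ by at most $0.7$.

After each update, every block thus votes correctly on its own examples and never votes wrongly on later ones. On any past example, the oldest block that votes is therefore correct.

**Costs.** By time $t$, at most $t/2^j$ blocks of length $2^j$ have been created. Each undergoes $O(d\log n)$ repairs, and each repair makes fewer than $2^{j+1}$ reads. The total is $O(td\log^2n)$. The lists and samples of the active blocks occupy $s=O(d\log^2n)$ slots of working memory, and predictions use nothing else.

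**Error.** We use the compression argument of Littlestone & Warmuth (1986). The classifier is determined by the examples at $s$ positions and $O(s)$ further bits, so there are $n^{O(s)}$ possible descriptions. Fix one and condition on the examples it names. By independence, the resulting classifier $g$ is correct on all other examples up to time $t$ with probability at most $\exp(s-t\operatorname{err}_t(g))$. A union bound over descriptions and times gives $\operatorname{err}_t(g_t)=O(s\log n/t)$ for all $t$, except with further probability $1/(2n)$. ∎
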